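# Minimax estimation and forecasting for beta-mixed hierarchical models under arbitrarily varying misclassification

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies $k$ clusters of $n$ binary responses that follow the beta-binomial model and are then misclassified. Only upper bounds $\varepsilon_0,\varepsilon_1$ on the error probabilities are known, with $\varepsilon_0+\varepsilon_1<1$. The error mechanism is independent of the true data, but it may vary between clusters and trials and may be serially dependent. The parameters lie in a known compact set.

For fixed $n\ge2$ and a common bound $\varepsilon$, the minimax estimation error is shown to have order $k^{-1/2}+\varepsilon^{\lfloor n/2\rfloor}$. For fixed positive bounds, root-$k$ estimation of the intra-cluster correlation has a sharp threshold at $n=\ln k/(2D^*)$, where $D^*$ is a Chernoff information. The same threshold holds for both beta parameters under a condition that excludes a discrete ambiguity, and this ambiguity is shown to occur. Under that condition and above the threshold, the coefficients of the beta-logistic model with a bounded nondegenerate design have asymptotically normal root-$k$ estimators. For fixed $n\ge4$ and a distortion law shared by the clusters, the minimax excess error of forecasting has order $k^{-1}+\varepsilon^4$.

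## 1 Introduction

The beta-binomial model (BBM) of Skellam (1948) and the beta-logistic model (BLM) of Heckman and Willis (1977) describe repeated binary responses of heterogeneous objects. Pashkevich and Kharin (2004) showed that misclassifying the responses with probability $\varepsilon$ gives the classical estimators of these models a bias of order $\varepsilon$, often with a large coefficient. They constructed corrected estimators and a Bayes predictor for the case where one pair of distortion levels applies to every response. They left open minimax estimation and forecasting when the levels are only known to lie within bounds.

A common pair of levels is a strong assumption. In their application the errors are made by members of a television panel, whose care may differ between persons and change over time. Once the levels vary, there are more nuisance parameters than observations.

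Earlier work mostly follows one of two lines. The first restricts the error mechanism. The levels are taken to be constant (Copas 1988; Hausman et al. 1998; Neuhaus 2002) or unaffected by a particular regressor (Lewbel 2000). With constant levels, the distorted BBM is the four-parameter beta model of test theory (Lord 1964; Hanson 1991). The second line assumes little about the errors and obtains sets of possible parameter values (Horowitz and Manski 1995; Molinari 2008; Mondal and Wang 2024). There is also a minimax theory of binomial mixtures (Vinayak et al. 2019; Lee and Kennedy 2026), but it concerns the mixing law of the recorded responses and does not separate heterogeneity from misclassification.

This paper shows that in beta-mixed models the information lost to bounded, arbitrarily varying distortions leaves an uncertainty that is exponentially small in the group size. The exponent is found exactly. Consequently, groups of logarithmic size suffice for root-$k$ inference, with no validation data and no model for the levels. The proof rests on estimating equations that are exactly unbiased unless a cluster has very many errors.

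Several ingredients are borrowed. Seeking moment conditions free of a nuisance distribution is the idea of functional differencing (Bonhomme 2012) and its approximate form (Dhaene and Weidner 2023). The identity used here is, in the undistorted case, an instance of the Pfaff–Saalschütz sum, and its kernel is known from Fisher–Hartwig Toeplitz matrices (Böttcher and Silbermann 1985). We derive it from the Stein identity for the Pólya distribution (Goldstein and Reinert 2013). The lower bounds use a discrete form of the Euler–Poisson–Darboux equation for beta averages (Carlson 1977). The estimator follows the minimum distance principle (Wolfowitz 1957; Donoho and Liu 1988).

Section 2 states the problems. Sections 3 and 4 treat estimation for the BBM and the BLM, Section 5 treats forecasting, and Section 6 concludes. All proofs are in the Mathematical Appendix.

## 2 Mathematical models and research problems

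Cluster $i=1,\dots,k$ has true responses $B_{i1},\dots,B_{in_i}$. Each response has two error indicators $\eta^0_{ij},\eta^1_{ij}\in\{0,1\}$. The first acts if the response is 0 and the second if it is 1, so we observe
$$\tilde B_{ij}=B_{ij}\oplus\eta_{ij}^{B_{ij}},\qquad x_i=\sum_j\tilde B_{ij}.$$
The following assumptions are in force unless stated otherwise.

**A1.** The clusters are independent. The success probability $p_i$ has the beta distribution with parameter $\theta_i=(\alpha_i,\beta_i)$. Given $p_i$, the $B_{ij}$ are independent Bernoulli$(p_i)$ variables.

**A2.** The array of error indicators of a cluster is independent of its success probability and true responses.

**A3.** Given the indicator pairs of the earlier trials in the cluster, $\eta^0_{ij}=1$ has probability at most $\varepsilon_0$, and $\eta^1_{ij}=1$ has probability at most $\varepsilon_1$. The bounds are known, and $\varepsilon_0+\varepsilon_1\le1-\kappa$ for a fixed $\kappa>0$.

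Laws of the indicators that satisfy A2 and A3 are called *admissible*. Each cluster may have its own law. This covers constant levels, levels depending on the cluster, trial or covariates, random levels, and serially dependent additive noise. Known positive lower bounds on the levels would only shrink the class, so all upper bounds below would remain valid.

In the BBM, $n_i=n\ge2$ and $\theta_i=\theta=(\alpha,\beta)$. In the BLM, $\alpha_i=\exp(Z_i^Ta)$ and $\beta_i=\exp(Z_i^Tb)$ for covariates $Z_i\in\mathbb R^m$. In both models the $\theta_i$ lie in a known compact set $\Theta\subset(0,\infty)^2$ with nonempty interior. We write $\sigma=\alpha+\beta$, so the intra-cluster correlation is $1/(1+\sigma)$.

Some results need one more assumption, which is always mentioned explicitly.

**A4.** Either no two points of $\Theta$ differ by $(2\nu,-2\nu)$ for a nonzero integer $\nu$, or $(\varepsilon_0+\varepsilon_1)\sigma\le1$ on $\Theta$.

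The first alternative holds, for example, if $\alpha<2$ on $\Theta$. The second holds for every $\Theta$ when the bounds are small.

The first problem is to find the minimax error for the BBM,
$$R=\inf_{\hat\theta}\ \sup\ \big(E|\hat\theta-\theta|^2\big)^{1/2}.$$
The infimum is over all functions of the observed responses. The supremum is over $\theta\in\Theta$ and all admissible laws. The other problems are inference for the BLM coefficients and forecasting of the success probabilities.

Below, $(y)_r=y(y+1)\cdots(y+r-1)$. The letters $c,C$ denote positive constants that may change from line to line. They depend only on $\Theta$ and $\kappa$, and on any quantities declared fixed.

## 3 Minimax estimation of the beta-binomial model

**Equations unaffected by the distortions.** For integers $r\ge0$ define
$$g_\theta(r)=\frac{(1-\beta)_r}{(\alpha)_{r+1}},\qquad g_\theta(-1-r)=-\frac{(1-\alpha)_r}{(\beta)_{r+1}}.\tag{1}$$
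Dropping the cluster index, call $w=(I,J,K)$ the *pattern* of a cluster, where
$$I=\sum_j\eta_j^0,\qquad J=\sum_j\eta_j^1,\qquad K=\sum_j\eta_j^0\eta_j^1.$$
The conditional law of $x$ depends on the indicators only through $w$. Let $E_{\theta,w}$ denote expectation under this law.

**Theorem 1.** *If $t$ is an integer with $I<t\le n-J$, then*
$$E_{\theta,w}\,g_\theta(x-t)=0.\tag{2}$$
*The gradient of $\theta'\mapsto E_{\theta',w}\,g_\theta(x-t)$ at $\theta'=\theta$ is $(U_t,-V_t)$, where*
$$U_t=\iint_{0<y<z<1}W_t\,dy\,dz,\qquad V_t=\iint_{0<z<y<1}W_t\,dy\,dz,\tag{3}$$
$$W_t=y^{t-1-I}z^{n-t-J}(y+z-yz)^K(1-y)^{\beta-1}(1-z)^{\alpha-1}.$$

The function in (2) does not involve the pattern. For $\alpha=\beta=1$, equation (2) says that $t-1$ and $t$ are equally probable values of $x$. For $n=10$, the choices $t=5,6$ give two equations for $(\alpha,\beta)$ that are exactly unbiased whenever $I\le4$ and $J\le4$. Formula (3) will show that such equations stay informative after averaging over unknown patterns.

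**The estimator.** Let $\mathcal H$ be the set of laws of $w$ under which $I$, $J$ and $I+J-K$ are stochastically at most $\mathrm{Bin}(n,\varepsilon_0)$, $\mathrm{Bin}(n,\varepsilon_1)$ and $\mathrm{Bin}(n,\varepsilon_0+\varepsilon_1)$, respectively. This convex polytope contains the pattern law of every admissible mechanism.

Let $F_{\theta,H}$ be the distribution function of $x$ when $w$ has law $H$, and let $\hat F$ be the empirical distribution function of $x_1,\dots,x_k$. Define
$$(\hat\theta,\hat H)\in\arg\min_{\Theta\times\mathcal H}\|F_{\theta,H}-\hat F\|_\infty.\tag{4}$$
For each $\theta$, the minimization over $H$ is a linear program with $O(n^3)$ variables.

**Minimax error for all sample sizes.** Put
$$T_s(r)=P\{\mathrm{Bin}(n,\varepsilon_s)\ge r\},\qquad \Delta=\min_{1\le t\le n-1}\max\{T_0(t),\,T_1(n-t)\}.$$

**Theorem 2.** *(i) Under A4, for all $k\ge1$ and $n\ge2$,*
$$c\,(k^{-1/2}+n^{-C}\Delta)\le R\le n^{C}(k^{-1/2}+\Delta).\tag{5}$$
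*(ii) For fixed $n\ge2$ and $\varepsilon_0=\varepsilon_1=\varepsilon$, with or without A4,*
$$R\asymp k^{-1/2}+\varepsilon^{\lfloor n/2\rfloor}.$$
*This lower bound already holds when each cluster has its own constant levels and its errors are independent given these levels.*

*The estimator (4) attains both upper bounds.*

Thus every two additional trials remove one further order of the bias, and no method can remove more.

**The threshold for root-$k$ estimation.** Let $\mathrm{KL}(y,e)$ be the Kullback–Leibler divergence of Bernoulli$(y)$ from Bernoulli$(e)$. For positive bounds, define $y^*\in(\varepsilon_0,1-\varepsilon_1)$ and the Chernoff information $D^*$ by
$$D^*=\mathrm{KL}(y^*,\varepsilon_0)=\mathrm{KL}(y^*,1-\varepsilon_1).$$
For a common bound $\varepsilon$, this gives $2D^*=-\ln\big(4\varepsilon(1-\varepsilon)\big)$.

**Theorem 3.** *Assume A4, and fix $\varepsilon_0,\varepsilon_1>0$. For every fixed $D\in(0,D^*)$, the root mean square error of the estimator (4) is at most $C(k^{-1/2}+e^{-Dn})$. For every fixed $\zeta\in(0,1)$, as $k\to\infty$,*
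$$R\asymp k^{-1/2}\quad\text{if }\ n\ge(1+\zeta)\frac{\ln k}{2D^*},\qquad\quad \sqrt k\,R\to\infty\quad\text{if }\ 2\le n\le(1-\zeta)\frac{\ln k}{2D^*}.$$
*For estimation of $\sigma$, and hence of the intra-cluster correlation, the same statements hold without A4.*

The bounds need not be small here. A common bound may be any fixed number below $1/2$.

**Role of the assumptions.** Neither A4 nor A2 can simply be omitted.

**Theorem 4.** *(i) Let $\varepsilon_0=\varepsilon_1=\varepsilon>0$ and $\alpha\ge5/\varepsilon$. There are admissible distortions under which the parameters $(\alpha,\alpha+2)$ and $(\alpha+2,\alpha)$ give the same distribution of the data for all $n$ and $k$.*

*(ii) If the levels of a cluster may depend on $p_i$, then the minimax error is at least $c\max(\varepsilon_0,\varepsilon_1)$ for all $n$ and $k$.*

## 4 Robust estimation of the beta-logistic model

**Smoothed equations.** For large groups the equations (2) must be averaged over $t$ to control their variance. Fix a $C^\infty$ function $\chi$ that is positive on $(0,1)$ and zero elsewhere. For integers $h\ge1$ and $h\le t\le n-h$, define $\psi_\theta=(\psi^1_\theta,\psi^2_\theta)^T$ by
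$$\psi^1_\theta(x)=\frac{n^\sigma}{h}\sum_{s=0}^{h-1}\chi\Big(\frac{s+1/2}{h}\Big)g_\theta(x-t+s),\qquad\psi^2_\theta(x)=\psi^1_\theta(x-h).\tag{6}$$

**Inference for the coefficients.** Keep the first $n=\min_i n_i$ responses of each cluster. Choose $m$ sets of clusters whose covariates lie near $m$ linearly independent points. In each set, equate the average of $\psi_{\theta_i}(x_i)$ to zero. This gives $2m$ equations for $(a,b)$, and the estimator (4) selects their root. The Appendix specifies these choices.

**Theorem 5.** *Assume A4, and fix $m$ and positive $\varepsilon_0,\varepsilon_1,\zeta,\lambda$. Suppose that $|Z_i|\le1$, that the smallest eigenvalue of $k^{-1}\sum_iZ_iZ_i^T$ is at least $\lambda$, and that $\min_in_i\ge(1+\zeta)\ln k/(2D^*)$.*

*Then there are estimators $\hat a,\hat b$ and a sandwich covariance estimator $\hat S$ such that, for every sequence of admissible laws,*
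$$\sqrt k\;\hat S^{-1/2}\begin{pmatrix}\hat a-a\\ \hat b-b\end{pmatrix}\ \Rightarrow\ N(0,I_{2m}).$$
*The eigenvalues of $\hat S$ lie in $[c,C]$ with probability tending to one.*

Wald confidence regions of diameter $O_P(k^{-1/2})$ are therefore valid even if the distortion levels are unknown functions of all the covariates. The BBM is the case $m=1$, $Z_i=1$.

## 5 Minimax forecasting

Suppose that $k+1$ clusters follow the BBM and share one unknown admissible law. Their levels may still be random and differ between clusters. We forecast $p_{k+1}$ from the first $k$ clusters and the count $x_{k+1}$.

The benchmark is the Bayes predictor $p^*(x)=E\{p\mid x\}$, which knows $\theta$ and the distortion law. The excess error of a predictor $\hat p$ is
$$E(\hat p-p_{k+1})^2-E\big(p^*(x_{k+1})-p_{k+1}\big)^2=E\big(\hat p-p^*(x_{k+1})\big)^2.$$

**Theorem 6.** *For fixed $n\ge4$ and $\varepsilon_0=\varepsilon_1=\varepsilon$, the minimax excess error has order $k^{-1}+\varepsilon^4$. It is attained by the Bayes predictor of the fitted model (4).*

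In contrast to Theorem 2, the power of $\varepsilon$ does not grow with $n$. Two distortion laws can produce identical data and different Bayes predictors even when $\theta$ is known.

## 6 Conclusion

Bounded misclassification that varies arbitrarily, but independently of the true data, leaves the parameters of a beta-mixed model almost identified, apart from a discrete ambiguity. The paper gives the exact order of the minimax estimation error for a fixed group size, the sharp group size for root-$k$ estimation, confidence regions for regression coefficients, and the minimax order of the forecasting error.

The results use the beta form of the heterogeneity. The constants have not been optimized and may be large when $\alpha+\beta$ is large. Efficiency and small-sample performance are not studied here.

## Mathematical Appendix

**Basic notation.** Let $\Theta^+\subset(0,\infty)^2$ be a compact rectangle containing a neighbourhood of $\Theta$. On $\Theta^+$, the beta density has bounded first and second derivatives in $\theta$ as an element of $L^1(0,1)$. Hence the first two derivatives of $\theta\mapsto E_{\theta,w}f(x)$ are at most $C\|f\|_\infty$. Since $n\ge2$, constant factors can be absorbed into $n^C$. The same applies to $q=n/h\ge2$.

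**Proof of Theorem 1.** With $1/\Gamma$ taken as zero at the poles of $\Gamma$, definition (1) reads
$$g(r)=\frac{(-1)^r\,\Gamma(\alpha)\Gamma(\beta)}{\Gamma(\alpha+r+1)\Gamma(\beta-r)},\qquad r\in\mathbb Z.\tag{7}$$
Put $e(r)=(\alpha+r)g(r)$. Then $e(r)=(r-\beta)g(r-1)$ and $e(r+1)-e(r)=(1-\sigma)g(r)$.

First let $X$ be undistorted beta-binomial with $N\ge1$ trials and parameter $(\alpha',\beta')=(\alpha+\gamma,\beta+\delta)$. Write $M_t=Eg(X-t)$ and $L_t=Ee(X-t)$. The ratio of consecutive probabilities gives
$$E\,(N-X)(\alpha'+X)g(X-t)=E\,X(\beta'+N-X)g(X-t-1).$$
Substitute the identities
$$(N-X)(\alpha'+X)=(t+\gamma)(\alpha+N-t)+(\alpha+X-t)(N-X-t-\gamma),$$
$$X(\beta'+N-X)=(\beta+t)(N-t+\delta)+(X-t-\beta)(N-X-t+\delta).$$
The result is
$$(t+\gamma)(\alpha+N-t)M_t-(\beta+t)(N-t+\delta)M_{t+1}=(\gamma+\delta)L_t.\tag{8}$$

Take $\gamma=\delta=0$. Applying (8) for $t=0,\dots,N-1$ in turn gives $M_1=\dots=M_N=0$. Since $L_{t-1}-L_t=(1-\sigma)M_t$, we also have $L_0=\dots=L_N$. By Vandermonde's identity,
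$$L_0=\frac{N!}{(\sigma)_N}\sum_{x=0}^N\frac{(1-\beta)_x}{x!}\frac{(\beta)_{N-x}}{(N-x)!}=\frac{N!}{(\sigma)_N}=N\,B(N,\sigma).$$
Differentiating (8) in $\gamma$ shows that $U_t=\partial_\gamma M_t$, evaluated at $\gamma=\delta=0$, satisfies
$$t(\alpha+N-t)U_t-(\beta+t)(N-t)U_{t+1}=N\,B(N,\sigma),\qquad1\le t\le N.\tag{9}$$
The second term vanishes at $t=N$, so (9) determines $U_N,\dots,U_1$.

Insert the integrals (3), with $n=N$ and $I=J=K=0$, into the left side of (9). With $s=N-t$, the integrand is
$$-t\,y^{t-1}(1-y)^{\beta-1}\,\partial_z\big[z^s(1-z)^\alpha\big]+s\,z^{s-1}(1-z)^{\alpha-1}\,\partial_y\big[y^t(1-y)^\beta\big].$$
Its integral over $y<z$ is $(t+s)B(N,\sigma)$, as required. The formula for $V_t$ follows from the symmetry $g_{\alpha,\beta}(r)=-g_{\beta,\alpha}(-1-r)$, on replacing $X$ by $N-X$ and $t$ by $N+1-t$.

Now consider a pattern with $K=0$. Then $I$ responses are forced to 1 and $J$ are forced to 0. So $x=I+X$ with $N=n-I-J$, and the result above applies with $t-I$ in place of $t$.

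Finally, a response with $\eta^0=\eta^1=1$ is inverted. Given $p$, its law is the signed combination
$$\text{(forced to 1)}+\text{(forced to 0)}-\text{(undistorted)}.\tag{10}$$
Expand all $K$ inverted responses in this way. Every term has at most $I$ forced ones and at most $J$ forced zeros, so (2) holds term by term. Relative to an undistorted response, each inversion multiplies the integrand in (3) by $y^{-1}+z^{-1}-1=(y+z-yz)/(yz)$. This gives $W_t$. ∎

**Properties of the smoothed equations.** Fix $t,h$ as in (6), and put $q=n/h$. Call a pattern *regular* if $I\le t-h$ and $J\le n-t-h$. Under any $H\in\mathcal H$, the other patterns have probability at most
$$\pi(t,h)=T_0(t-h+1)+T_1(n-t-h+1).$$

**Lemma 1.** *Let $\theta,\theta'\in\Theta^+$.*

*(i) The function $\psi_\theta$, its first two derivatives in $\theta$, and its total variation on $\{0,\dots,n\}$ are bounded by $q^C$.*

*(ii) For a regular pattern,*
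$$E_{\theta',w}\psi_\theta(x)=G(\theta'-\theta)+O\big(q^C|\theta'-\theta|^2\big),\qquad G=\begin{pmatrix}u_1&-v_1\\u_2&-v_2\end{pmatrix}.$$
*Here $\|G\|\le q^C$, $u_2\ge0$, $u_1-u_2\ge c/q$ and $v_2\ge v_1\ge c$. Every convex combination of such matrices has an inverse of norm at most $q^C$.*

*Proof.* (i) By Cauchy's beta integral, (7) equals
$$g(r)=\frac{B(\alpha,\beta)}{2\pi}\int_0^{2\pi}\big(2\sin\tfrac\omega2\big)^{\sigma-1}e^{\mathrm i(\omega-\pi)(\beta-\alpha-1)/2}\,e^{-\mathrm ir\omega}\,d\omega.$$
In particular, $|g|\le C$. Let $|\omega|$ denote the distance to $2\pi\mathbb Z$. For any integer $L$, summation by parts $L$ times gives
$$\Big|h^{-1}\sum_s\chi\Big(\frac{s+1/2}h\Big)e^{-\mathrm is\omega}\Big|\le C_L(1+h|\omega|)^{-L}.$$
Take $L>\max_{\Theta^+}\sigma+2$. Then
$$|\psi_\theta|\le Cn^\sigma\int_0^\pi\omega^{\sigma-1}(1+h\omega)^{-L}d\omega\le Cq^\sigma.$$
A first difference in $x$ adds a factor of at most $|\omega|$ to the integrand. It is therefore at most $Cq^\sigma/h$, and the total variation is at most $Cq^{\sigma+1}$. Each derivative in $\theta$ adds a factor of at most $C(1+\ln q+|\ln(h|\omega|)|)$, which leaves a bound $q^C$.

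(ii) The first component of $\psi_\theta$ averages the equations (2) with indices $t-h+1,\dots,t$. The second uses the same weights with the indices increased by $h$. Theorem 1 applies to all of them, and Taylor's formula gives the expansion.

We have $W_{\tau+h}=(y/z)^hW_\tau$, so $U_\tau$ decreases and $V_\tau$ increases with $\tau$. Also,
$$W_\tau\ge\min(y,z)^n(1-y)^{\beta-1}(1-z)^{\alpha-1}.$$
On the region $\frac2{3n}\le1-y\le\frac1n$, $0<1-z\le\frac1{3n}$, we have $y^n\ge1/4$ and $1-(y/z)^h\ge ch/n$. Hence $U_\tau-U_{\tau+h}\ge cn^{-\sigma}/q$. The reflected region gives $V_\tau\ge cn^{-\sigma}$.

The weights $h^{-1}\chi((s+1/2)/h)$ have a sum bounded away from zero, so the stated inequalities follow. They are preserved by convex combinations and imply $|\det G|\ge(u_1-u_2)v_2\ge c/q$. ∎

In the next two lemmas, $\theta,\theta'\in\Theta$, $H,H'\in\mathcal H$ and $d=\|F_{\theta,H}-F_{\theta',H'}\|_\infty$. For an integer $\nu$, write $\theta_\nu=\theta+(2\nu,-2\nu)$.

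**Lemma 2.** *There is $C_1$ such that $|\theta'-\theta_\nu|\le q^{-C_1}$ implies*
$$|\theta'-\theta_\nu|\le q^{C_1}\big(d+\pi(t,h+2|\nu|)\big).$$

*Proof.* Write $\pi_0=\pi(t,h+2|\nu|)$. We may assume $\pi_0\le1/2$. For large $C_1$ we have $\theta_\nu\in\Theta^+$. Put $\psi=\psi_{\theta_\nu}$.

By (7), $g_{\theta_\nu}(r)$ is a constant multiple of $g_\theta(r+2\nu)$. Theorem 1 therefore gives $E_{\theta,w}\psi=0$ outside a set of patterns of probability at most $\pi_0$. So $|E_{\theta,H}\psi|\le q^C\pi_0$. Summation by parts gives $|E_{\theta',H'}\psi-E_{\theta,H}\psi|\le q^Cd$.

The regular patterns have $H'$-probability at least $1/2$. Averaging Lemma 1(ii) over them yields
$$|\theta'-\theta_\nu|\le q^C\big(d+\pi_0+|\theta'-\theta_\nu|^2\big).$$
For large $C_1$, the last term is absorbed into the left side. ∎

**Lemma 3.** *For each $\rho>0$ there is $c_\rho>0$, independent of $n,\varepsilon_0,\varepsilon_1$, such that $d+\Delta\le c_\rho$ implies $|\theta'-\theta_\nu|\le\rho$ for some integer $\nu$. Under A4 one can take $\nu=0$.*

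*Proof.* Take a sequence of counterexamples with $d+\Delta\to0$. Pass to a subsequence on which $\theta,\theta',\varepsilon_0,\varepsilon_1$ converge and $n$ is constant or tends to infinity. Use the same letters for the limits.

Suppose $n$ is constant. Since $\Delta\ge\max(\varepsilon_0,\varepsilon_1)^n$, both bounds tend to zero. The two undistorted laws then coincide, and their first two moments give $\theta=\theta'$.

Suppose $n\to\infty$. Along a further subsequence, $(I/n,1-J/n)$ converges in law to a pair $(u,v)$ with $0\le u\le\varepsilon_0<1-\varepsilon_1\le v\le1$. Given $p$ and $w$, the count has mean $I(1-p)+(n-J)p$ and variance at most $n/4$. So $x/n$ converges in law to $u+(v-u)p$, with $p$ independent of $(u,v)$. On $(\varepsilon_0,1-\varepsilon_1)$ this limit has density
$$f(y)=B(\alpha,\beta)^{-1}E\big\{(y-u)^{\alpha-1}(v-y)^{\beta-1}(v-u)^{1-\sigma}\big\}.$$
With principal powers, $f$ continues analytically to the upper half-plane. As $y\to+\infty$,
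$$f(\mathrm iy)\sim c_f\,y^{\sigma-2}e^{\mathrm i\pi(\alpha-\beta)/2},\qquad c_f>0.$$
Both models have the same limit law, hence the same $f$. Therefore $\sigma=\sigma'$ and $\alpha-\beta\equiv\alpha'-\beta'\pmod4$. This means $\theta'=\theta_\nu$ for some integer $\nu$.

The first alternative in A4 forces $\nu=0$. For the second, the mean of the limit law lies in $[\alpha/\sigma-\varepsilon_1,\ \alpha/\sigma+\varepsilon_0]$, and likewise for $\alpha'$. Hence $2|\nu|\le(\varepsilon_0+\varepsilon_1)\sigma\le1$, and again $\nu=0$. In every case we have a contradiction. ∎

**Proof of the upper bounds in Theorems 2 and 3.** Fix positive bounds and $D<D^*$. Take
$$t=\lfloor y^*n\rfloor,\qquad h=\lfloor\xi n\rfloor,\tag{11}$$
with a small fixed $\xi>0$. Only finitely many $\nu$ can occur, since $\Theta$ is bounded. For large $n$, Chernoff's inequality gives $\Delta\le\pi(t,h+2|\nu|)\le2e^{-Dn}$, and $q$ is bounded. Lemmas 3 and 2 give
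$$|\theta'-\theta_\nu|\le C(d+e^{-Dn})\tag{12}$$
for some $\nu$, with $\nu=0$ under A4. If $n$ is bounded or $d$ exceeds a fixed constant, (12) holds trivially.

Next assume A4 and let the bounds vary. Take $t=\lfloor n(1+\varepsilon_0-\varepsilon_1)/2\rfloor$ and $h=\lfloor\kappa n/4\rfloor$. The same argument with Hoeffding's inequality gives $|\theta'-\theta|\le C(d+e^{-cn})$, uniformly in the bounds. We claim that
$$|\theta'-\theta|\le n^C(d+\Delta).\tag{13}$$
If $|\theta'-\theta|\le n^{-C_1}$, apply Lemma 2 with $h=1$ and the $t$ that defines $\Delta$. Otherwise, for large $n$, the preceding uniform bound gives $d\ge c|\theta'-\theta|$. For the remaining finitely many $n$, Lemma 3 gives $d+\Delta\ge c$. This proves (13).

Let $H\in\mathcal H$ be the average of the pattern laws of the $k$ clusters, so that $E\hat F=F_{\theta,H}$. Symmetrize, condition on the counts, order them, and apply Doob's inequality. This gives $E\|\hat F-F_{\theta,H}\|_\infty^2\le16/k$. By (4),
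$$\|F_{\hat\theta,\hat H}-F_{\theta,H}\|_\infty\le2\|\hat F-F_{\theta,H}\|_\infty.$$
Now (13) gives the upper bound in (5), and (12) gives the bound in Theorem 3. Since $\theta_\nu$ and $\theta$ have the same $\sigma$, estimating $\sigma$ does not require A4. Choosing $D>D^*/(1+\zeta)$ gives the rate $k^{-1/2}$ above the threshold.

For fixed $n$ and a common bound, $\Delta=T_0(\lfloor n/2\rfloor)\asymp\varepsilon^{\lfloor n/2\rfloor}$. Assumption A4 holds for small $\varepsilon$, and for other $\varepsilon$ the upper bound of Theorem 2(ii) is trivial. ∎

**A relation between distorted laws.** Let $P_{I,J}\in\mathbb R^{n+1}$ be the law of $x$ under $\theta$ and the pattern $(I,J,0)$. For $N=n-I-J\ge2$,
$$(N-1)(P_{I+1,J+1}-P_{I+1,J}-P_{I,J+1}+P_{I,J})=\alpha(P_{I+1,J}-P_{I,J})+\beta(P_{I,J+1}-P_{I,J}).\tag{14}$$
To see this, put $\phi=1-p+pz$. The generating functions of the two sides are
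$$-z^I(N-1)(z-1)^2E\{p(1-p)\phi^{N-2}\}\quad\text{and}\quad z^I(z-1)E\{(\alpha-\sigma p)\phi^{N-1}\}.$$
They agree by the integration by parts formula $E\{p(1-p)f'(p)+(\alpha-\sigma p)f(p)\}=0$, applied to $f=\phi^{N-1}$.

**Lemma 4.** *Let $1\le t\le n$ and $\mathcal L=\{(I,0):I\le t-1\}\cup\{(0,J):J\le n-t\}$. Every $Y\in\mathbb R^{n+1}$ with $\sum_xY(x)g_\theta(x-t)=0$ can be written as*
$$Y=\sum_{\mathcal L}c_{I,J}P_{I,J},\qquad\sum|c_{I,J}|\le n^C\|Y\|_1.$$

*Proof.* We first represent $Y$ using the whole rectangle $I\le t-1$, $J\le n-t$. Let $\delta_x$ be the unit mass at $x$. Inverting the convolution with the coefficients of $(1-z)^{-\beta}$ gives, for $x\ge t-1$,
$$\frac{(\alpha)_{x-t+1}}{(x-t+1)!}\,\delta_x=\sum_{s=t-1}^x\frac{(-\beta)_{x-s}}{(x-s)!}\,\frac{(\sigma)_{s-t+1}}{(s-t+1)!}\,P_{t-1,\,n-s}.$$
All laws on the right belong to the rectangle except the one with $s=t-1$, which is $\delta_{t-1}$. Symmetrically, for $x\le t$, the mass $\delta_x$ is a combination of $\delta_t$ and laws of the rectangle. Moreover, $\beta\delta_{t-1}=\sigma P_{t-1,n-t}-\alpha\delta_t$.

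All resulting coefficients are at most $n^C$. So $Y$ is a combination of laws of the rectangle and $\delta_t$, with coefficient norm at most $n^C\|Y\|_1$. Pair this representation with $g_\theta(\cdot-t)$. By (2) and $g_\theta(0)\ne0$, the coefficient of $\delta_t$ is zero.

Next consider the differences $P_{I+1,J}-P_{I,J}$ and $P_{I,J+1}-P_{I,J}$ along edges of the rectangle. Those along $\mathcal L$ have coefficient norm at most 2 over $\mathcal L$. By (14), every other difference equals the preceding parallel difference plus $(N-1)^{-1}$ times the right side of (14). Induction on $I+J$ bounds its coefficient norm by $2\prod_{l=1}^n(1+\sigma/l)\le n^C$. Each law of the rectangle is $P_{0,0}$ plus at most $n$ such differences. ∎

**Proof of the lower bounds in Theorems 2 and 3.** Fix an interior point $\theta$ of $\Theta$. The beta laws at $\theta$ and $\theta+(ck^{-1/2},0)$ have squared Hellinger distance $O(c^2/k)$. The two-point method, without distortions, gives the lower bound $ck^{-1/2}$ for both $\theta$ and $\sigma$.

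Assume $\Delta>0$. Let $t-1$ be the largest $r\le n-1$ with $T_0(r)\ge\Delta$. Then $T_1(n-t)\ge\Delta$ as well. This is clear if $t=n$, and otherwise it follows from $T_0(t)<\Delta$.

*A base distortion.* Put $\varepsilon_s'=(1-1/n)\varepsilon_s$. Choose $s\in\{0,1\}$ with equal probabilities, and choose a level uniformly on $[0,\varepsilon'_s]$. Draw the indicators $\eta^s_j$ independently at this level, and set the other indicators to zero. Given $s$ and the level, condition on $(I,J)\in\mathcal L$.

Conditioning on an upper bound for the count can only decrease the conditional probability of the next error. So A3 holds with the bounds $\varepsilon'_s$. Let $H$ be the pattern law. For $I\le t-1$ and $\varepsilon_0>0$,
$$H(I,0)\ge\frac{P\{\mathrm{Bin}(n+1,\varepsilon_0')\ge I+1\}}{2(n+1)\varepsilon_0'}\ge\frac{P\{\mathrm{Bin}(n,\varepsilon'_0)\ge I\}}{2(n+1)}\ge\frac{\Delta}{8(n+1)}.$$
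The last step uses $(1-1/n)^n\ge1/4$. If $\varepsilon_0=0$, then $t=1$ and $H(0,0)\ge1/2$. The same bound holds on the other axis of $\mathcal L$.

*An indistinguishable alternative.* Let $P_{\theta',H}$ denote the law of $x$, and put
$$Y=P_{\theta',H}-P_{\theta,H},\qquad\mu(\theta')=\sum_xY(x)g_\theta(x-t).$$
By (3), the gradient of $\mu$ at $\theta$ is $(u,-v)$ with $u,v\ge cn^{-\sigma}$. Its second derivatives are bounded, since $|g_\theta|\le C$.

Let $\delta=n^{-C_2}\Delta$ with $C_2$ large. Then $\mu(\theta+(\delta,0))>0>\mu(\theta+(0,\delta))$. So $\mu(\theta')=0$ at some $\theta'\in\Theta$ on the quarter circle joining these points. Lemma 4 represents $Y$ with $\sum|c_{I,J}|\le n^C\delta$. The coefficients sum to zero because $Y$ has total mass zero.

For large $C_2$ we have $|c_{I,J}|\le H(I,J)/(2n)$. Define $H'(I,J)=H(I,J)+c_{I,J}$, and place the errors uniformly given the pattern. The probability of every indicator sequence changes by a factor within $1\pm1/(2n)$. Conditional probabilities therefore grow by a factor of at most $(2n+1)/(2n-1)\le n/(n-1)$, so the new law is admissible.

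By construction, $P_{\theta,H'}=P_{\theta',H}$. The responses are exchangeable in both models, so the full data have the same law. Since $|\theta'-\theta|=\delta$ and $\sigma'-\sigma\ge\delta$, both minimax errors are at least $\delta/2$. This proves (5), and A4 has not been used.

For fixed positive bounds, Cramér's theorem gives $n^{-1}\ln\Delta\to-D^*$. Hence $n^{-C}\Delta\ge ce^{-(1+\zeta)D^*n}$. Below the threshold this is at least $ck^{-(1-\zeta^2)/2}$, which completes the proof of Theorem 3.

*Constant levels within a cluster.* Fix $n$. By monotonicity in $\varepsilon$, it suffices to treat small $\varepsilon$. Take $t=\lceil n/2\rceil$. Give a cluster the levels $(\varepsilon y,0)$ or $(0,\varepsilon y)$ with equal probabilities, where $y$ is uniform on $[0,1]$, and do not condition on $\mathcal L$.

The gradient of $\mu$ is within $O(\varepsilon)$ of its undistorted value. For small $\delta$, the preceding argument again gives $\theta'$ and coefficients $c_{I,J}=O(\delta)$ on $\mathcal L$. Split them between the two axes, assigning the origin to one axis.

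The coefficients $(c_I)$ on an axis equal $\int_0^1P\{\mathrm{Bin}(n,\varepsilon y)=I\}f(y)\,dy$, where $f$ is the polynomial of degree at most $n$ determined by
$$\int_0^1y^lf(y)\,dy=\varepsilon^{-l}\sum_Ic_I\binom Il\Big/\binom nl,\qquad0\le l\le n.$$
These moments vanish for $l>\lfloor n/2\rfloor$. Thus $\|f\|_\infty\le1/2$ if $\delta=c\varepsilon^{\lfloor n/2\rfloor}$. Replacing the density $1/2$ on each axis by $1/2+f$ gives the required alternative. ∎

**Proof of Theorem 4.** (i) A cluster with constant levels $(u,1-v)$ has recorded success probability $u+(v-u)p$. Let $(u,v)\in[0,\varepsilon]\times[1-\varepsilon,1]$ and $\ell=v-u$. For the two parameter values, the densities of this probability at $y$ are proportional to
$$Q=(y-u)_+^{\alpha-1}(v-y)_+^{\alpha+1}\ell^{-\alpha},\qquad Q'=(y-u)_+^{\alpha+1}(v-y)_+^{\alpha-1}\ell^{-\alpha}.$$
Since $\alpha>10$, both are $C^2$ in $(u,v)$. With $\Lambda=\alpha(\alpha+1)/\ell^2$, differentiation gives $Q_{vv}=\Lambda Q'$ and $Q'_{uu}=\Lambda Q$.

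Put $f=\sin^2(\pi u/\varepsilon)\sin^2(\pi(1-v)/\varepsilon)$. This function and its gradient vanish on the boundary of the rectangle. Integration by parts gives, for every $y$,
$$\iint(f_{vv}+\Lambda f)\,Q\,du\,dv=\iint\Lambda f\,(Q+Q')\,du\,dv=\iint(f_{uu}+\Lambda f)\,Q'\,du\,dv.$$
We have $f_{uu},f_{vv}\ge-2\pi^2\varepsilon^{-2}f$ and $\Lambda\ge25\varepsilon^{-2}$. So both weights are nonnegative and not identically zero. After normalization, the two sides express one density as a mixture over admissible levels under each of the two parameters.

(ii) Let $F_\alpha$ and $f_\alpha$ be the beta distribution function and density, with $\beta$ fixed. Then
$$-\partial_\alpha F_\alpha(y)=\int_y^1(\ln s-E\ln p)f_\alpha(s)\,ds=\int_0^y(E\ln p-\ln s)f_\alpha(s)\,ds\ge0.$$
Use the first integral for $y\ge1/2$ and the second for $y<1/2$. This gives $-\partial_\alpha F_\alpha(y)\le C(1-y)f_\alpha(y)$. Hence every quantile $y_\alpha$ satisfies $0\le\partial_\alpha y_\alpha\le C(1-y_\alpha)$.

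It follows that $F_{\alpha+\delta}^{-1}(F_\alpha(p))=p+e(p)(1-p)$ with $0\le e(p)\le C\delta$. The false positive level $e(p)$ thus reproduces the undistorted model at $(\alpha+\delta,\beta)$. Take $\delta=c\varepsilon_0$. The argument for $\varepsilon_1$ is symmetric. ∎

**Proof of Theorem 5.** Choose $D\in(D^*/(1+\zeta),D^*)$, and take $t,h$ from (11). Then $q$ is bounded, and irregular patterns have probability $O(e^{-Dn})=o(k^{-1/2})$.

*Choice of clusters.* Let $r>0$ be a small constant. Partition the unit ball into $M$ cells of diameter at most $r$, and discard cells holding fewer than $\lambda k/(2M)$ covariates. The remaining covariates satisfy $k^{-1}\sum Z_iZ_i^T\ge(\lambda/2)I_m$.

By the Cauchy–Binet formula, some $m$ of them, $z_1,\dots,z_m$, have squared determinant at least $(\lambda/2)^m$. The matrix of these vectors has an inverse bounded independently of $r$. For small $r$ they lie in distinct cells. Let $\mathcal K_l$ be the set of clusters in the cell of $z_l$.

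Reparametrize $(a,b)$ by $\vartheta=(\vartheta_1,\dots,\vartheta_m)$, where $\vartheta_l=(e^{z_l^Ta},e^{z_l^Tb})$. Let $\vartheta^0$ be the true value. For $i\in\mathcal K_l$, the function $\theta_i(\vartheta)-\vartheta_l$ and its first derivatives are $O(r)$ near $\Theta^m$.

*A preliminary estimator.* The average distribution function of the counts in $\mathcal K_l$ is within $O(r)$ of some $F_{\vartheta_l^0,H}$. Apply (4) in each $\mathcal K_l$. By (12), the resulting estimator satisfies $|\tilde\vartheta-\vartheta^0|\le Cr+o_P(1)$, with $C$ independent of $r$.

*The estimating equations.* Put
$$\Psi_l(\vartheta)=|\mathcal K_l|^{-1}\sum_{i\in\mathcal K_l}\psi_{\theta_i(\vartheta)}(x_i),\qquad l=1,\dots,m.$$
At $\vartheta^0$ each summand is bounded and has mean $o(k^{-1/2})$. For a regular pattern, differentiating $E_{\theta,w}\psi_\theta=0$ gives $E_{\theta,w}\partial_\theta\psi_\theta=-G$. Lemma 1 therefore yields
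$$\partial_\vartheta\Psi(\vartheta)=-\bar G+O\big(r+|\vartheta-\vartheta^0|\big)+o_P(1).$$
Here $\bar G$ is block diagonal, and its blocks are convex combinations of the matrices in Lemma 1. Its inverse and the implied constant are bounded independently of $r$.

Choose $\rho>0$, and then $r$, small enough. With probability tending to one, $\vartheta\mapsto\vartheta+\bar G^{-1}\Psi(\vartheta)$ is a contraction of the ball of radius $2\rho$ about $\vartheta^0$, and $|\tilde\vartheta-\vartheta^0|<\rho/2$. So $\Psi$ has exactly one zero $\hat\vartheta$ in this ball, and $\hat\vartheta-\vartheta^0=O_P(k^{-1/2})$.

Define the estimator as the unique zero within distance $\rho$ of $\tilde\vartheta$, and as $\tilde\vartheta$ if there is no such unique zero. Taylor's formula gives
$$\hat\vartheta-\vartheta^0=-\{E\,\partial_\vartheta\Psi(\vartheta^0)\}^{-1}\Psi(\vartheta^0)+o_P(k^{-1/2}).$$

*The limit law.* The covariance of a summand with the beta score of $p_i$ equals, up to $o(1)$, a convex combination of the matrices $G$. By the Cauchy–Schwarz inequality, the covariance matrix of each summand has eigenvalues bounded away from zero. The summands are bounded and independent, so Lindeberg's theorem applies.

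Each summand has mean $o(1)$. Hence the empirical second moments and the empirical Jacobian at $\hat\vartheta$ give a consistent sandwich estimator. The delta method transfers the result to $(a,b)$. ∎

**Proof of Theorem 6.** It suffices to treat small $\varepsilon$, for which A4 holds. For other $\varepsilon$, the upper bound is trivial and the lower bound follows by monotonicity.

*Upper bound.* Let $d=\|F_{\hat\theta,\hat H}-F_{\theta,H}\|_\infty$, so that $Ed^2\le C/k$. Since $n\ge4$, inequality (13) gives $|\hat\theta-\theta|\le C(d+\varepsilon^2)$.

Let $Q_{I,J}$ be the joint law of $(p,x)$ under the pattern $(I,J,0)$. Under any law in $\mathcal H$, two or more trials carry an error indicator with probability $O(\varepsilon^2)$. By (10), the joint law of $(p,x)$ is within $O(\varepsilon^2)$ in total variation of
$$Q_{0,0}+h_0(Q_{1,0}-Q_{0,0})+h_1(Q_{0,1}-Q_{0,0})$$
for some $h_0,h_1\in[0,1]$.

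The vectors $P_{1,0}-P_{0,0}$ and $P_{0,1}-P_{0,0}$ are linearly independent, uniformly on $\Theta$. Indeed, after division by $z-1$, their generating functions are nonzero multiples of those of two different beta-binomial laws. These laws have $n-1$ trials and parameters $(\alpha,\beta+1)$ and $(\alpha+1,\beta)$.

Hence the fitted and true values of $(h_0,h_1)$ differ by $O(d+\varepsilon^2)$, and so do the joint laws of $(p,x)$. Every value of $x$ has true probability at least $c$, because $H(0,0,0)\ge\kappa^n$. Thus $|\hat p(x)-p^*(x)|\le C(d+\varepsilon^2)$, where $\hat p(x)$ is set to zero if its fitted denominator vanishes. Squaring and taking expectations proves the upper bound.

*Lower bound.* Without distortions, $p^*(0)=\alpha/(\sigma+n)$. Changing $\beta$ by $ck^{-1/2}$ gives the lower bound $c/k$ by the two-point method.

Next fix $\theta$. Force the responses independently to 1 or to 0, each with probability $\varepsilon/2$. Change the probabilities of $(I,J)=(0,0),(1,1),(1,0),(0,1)$ by
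$$\tau(\sigma+n-1),\qquad\tau(n-1),\qquad-\tau(\alpha+n-1),\qquad-\tau(\beta+n-1),$$
respectively, keeping the positions exchangeable. For $\tau=c\varepsilon^2$, each indicator sequence changes its probability by a factor in $[3/4,5/4]$. So the new law is admissible.

By (14), the law of the data is unchanged. However, $E\{p\,1(x=0)\}$ changes by
$$\tau\big[(\sigma+n-1)E\,p(1-p)^n-(\beta+n-1)E\,p(1-p)^{n-1}\big]=-\tau\,E\,p(1-p)^n.$$
The two Bayes predictors therefore differ by at least $c\varepsilon^2$ at $x=0$, an event of probability at least $c$. Every predictor has excess error at least $c\varepsilon^4$ under one of the two laws. ∎
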